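# Robustness of GMRESR: a Short Proof

Claude

*Autonomous unpublished manuscript*

Van der Vorst and Vuik showed that their nested method GMRESR minimizes the residual over its search directions, and that it cannot break down if it includes an LSQR-switch. Their theorem concerns nonsingular real systems, exact arithmetic, and an outer iteration that is neither restarted nor truncated. We give a short, self-contained proof under the same assumptions. The minimum property comes from one decreasing chain of subspaces and is then used to exclude breakdown. The proof needs neither the mutual orthogonality of the stored vectors nor an orthogonality relation for the inner solver.

KEY WORDS  GMRESR  GCR  Breakdown  Minimum residual method

## 1. Introduction

The GMRESR method [9] solves a nonsingular linear system $Ax=b$ by two nested iterations. The inner one, usually GMRES [8], proposes a correction to the current approximation. The outer one, a form of GCR [6], combines this correction with the earlier ones. If the inner iteration does not reduce the residual $r_k$, its proposal is replaced by $A^Tr_k$. This is called the LSQR-switch. The main theorem of [9] (Theorem 4.1 there) says that, in exact arithmetic and without restart or truncation, the resulting method minimizes the residual and does not break down.

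Both assertions rest on the orthogonality of $r_k$ to the stored vectors $c_0,\dots,c_{k-1}$. The proof in [9] takes this fact, and the minimum property, as clear from the construction. The usual justification first shows that the $c_i$ are mutually orthogonal and then treats the residual (see [6], [7, section 3.3.3] and [10, section 2.3]). Breakdown is excluded in [9] by showing, for each branch of the switch, that the new vector has a nonzero inner product with $r_k$. For the GMRES branch this uses the orthogonality relation of the inner iteration.

Related schemes with variable preconditioning were studied by Axelsson and Vassilevski [2] and by de Sturler and Fokkema [4]. Abe and Zhang [1] proved convergence for GCR with a general inner solver that is run to sufficient accuracy. The freedom to change the inner solver is also noted in [9], and we do not claim it as new.

Our contribution is to remove two steps from this already short reasoning: the proof that the $c_i$ are mutually orthogonal, and the inner product calculation for an accepted inner correction. The ingredients have precedents. Passing a right-hand side through the same modified Gram–Schmidt operations as the columns of a matrix is a classical device in least squares [3]. Products of the factors $I-c_ic_i^T$, with the next vector $c_k$ in their range, occur in the account of the Eirola–Nevanlinna method [5] in [9, section 2]. The inner residual is compared with the outer minimum in [9, Lemma 4.3], although there the absence of breakdown is a hypothesis.

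Section 2 specifies the algorithm. Section 3 contains the theorem, its proof, and a comparison with the usual argument.

## 2. The iteration scheme

Let $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. We write $z_k$ for the vector that the inner iteration returns as an approximate solution of $Az=r_k$.

**GMRESR algorithm with LSQR-switch**

1. *Start.* Choose $x_0$ and $tol\ge 0$, and put $r_0=b-Ax_0$.

2. *Iterate.* For $k=0,1,\dots$, as long as $\|r_k\|_2>tol$, obtain $z_k$ and put

$$
u_k^{(0)}=\begin{cases} z_k & \text{if } \|r_k-Az_k\|_2<\|r_k\|_2,\\ A^Tr_k & \text{otherwise,}\end{cases}
\qquad c_k^{(0)}=Au_k^{(0)}. \tag{2.1}
$$

For $i=0,\dots,k-1$ compute

$$
\alpha_i=c_i^Tc_k^{(i)},\qquad c_k^{(i+1)}=c_k^{(i)}-\alpha_ic_i,\qquad u_k^{(i+1)}=u_k^{(i)}-\alpha_iu_i. \tag{2.2}
$$

Complete step $k$ with

$$
c_k=c_k^{(k)}/\|c_k^{(k)}\|_2,\qquad u_k=u_k^{(k)}/\|c_k^{(k)}\|_2, \tag{2.3}
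$$

$$
x_{k+1}=x_k+u_kc_k^Tr_k,\qquad r_{k+1}=r_k-c_kc_k^Tr_k. \tag{2.4}
$$

Without the switch, one always takes $u_k^{(0)}=z_k$. A *breakdown* is a step in which $r_k\ne0$ and $c_k^{(k)}=0$, so that (2.3) is undefined.

The $u$-vectors undergo the same linear operations as the $c$-vectors. Hence $Au_k=c_k$, and (2.4) preserves the relation $r_k=b-Ax_k$.

The method called GMRESR$(\star,\star,1,m)$ in [9] is the case in which $z_k$ comes from $m$ steps of GMRES started at zero. Then $\|r_k-Az_k\|_2\le\|r_k\|_2$, because zero is a candidate in the GMRES minimization. So (2.1) switches precisely when equality holds, which is the rule of [9]. We use this observation only to identify the two algorithms.

## 3. Properties of GMRESR

We write

$$
C_k=\operatorname{span}\{c_0,\dots,c_{k-1}\},\qquad C_0=\{0\}.
$$

The following statement contains Theorem 4.1 of [9].

**Theorem 3.1.** *Let $A$ be real and nonsingular. Let the scheme of section 2 be run in exact arithmetic, without restart or truncation, and with arbitrary vectors $z_k\in\mathbb{R}^n$.*

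*(a) With the LSQR-switch, no breakdown occurs.*

*(b) With or without the switch, each residual $r_k$ that is produced is the unique shortest vector in $r_0+C_k$.*

*Proof.* Suppose that steps $0,\dots,k-1$ have been completed, and define the subspaces

$$
S_0=\mathbb{R}^n,\qquad S_{i+1}=(I-c_ic_i^T)S_i\quad(0\le i<k).
$$

Since $c_i$ is a unit vector, $S_{i+1}\perp c_i$. Both (2.2) and (2.4) apply the maps $I-c_0c_0^T,\ I-c_1c_1^T,\dots$ in this order, so $c_i\in S_i$ and $r_k\in S_k$. Subtracting a multiple of $c_i$ therefore does not lead out of $S_i$, that is, $S_{i+1}\subseteq S_i$. Thus

$$
r_k\in S_k\subseteq S_{i+1}\perp c_i\quad\text{for all } i<k,\qquad\text{and so}\qquad r_k\perp C_k. \tag{3.1}
$$

(b) By (2.4), $r_0+C_k=r_k+C_k$. For $c\in C_k$, (3.1) gives $\|r_k-c\|_2^2=\|r_k\|_2^2+\|c\|_2^2$, which is least exactly when $c=0$.

(a) Suppose that $c_k^{(k)}=0$. Then $c_k^{(0)}\in C_k$ by (2.2), so $\|r_k-c_k^{(0)}\|_2\ge\|r_k\|_2$ by (b). This excludes the first line of (2.1), so $c_k^{(0)}=AA^Tr_k$. By (3.1),

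$$
0=r_k^Tc_k^{(0)}=\|A^Tr_k\|_2^2 .
$$

Since $A$ is nonsingular, $r_k=0$. ∎

The same chain of subspaces gives finite termination, which is part of [9, Lemma 4.1].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, GMRESR with LSQR-switch and $tol=0$ reaches the solution of $Ax=b$ in at most $n$ outer steps.*

*Proof.* By Theorem 3.1(a), the iteration continues until the residual vanishes. Each inclusion $S_{i+1}\subseteq S_i$ is strict, because $c_i$ belongs to $S_i$ and not to $S_{i+1}$. If $n$ steps are completed, then $r_n\in S_n=\{0\}$. ∎

**Remarks**

1. Table 1 compares the proof with the usual argument when the latter is written out in full, including the facts about the outer iteration that the proof in [9] takes for granted.

2. The use of inner GMRES orthogonality in [9] can also be avoided by the familiar identity $2r^Tc=\|r\|_2^2-\|r-c\|_2^2+\|c\|_2^2$. That replaces one calculation by another. Here no such calculation is needed, because (b) already says that subtracting a vector of $C_k$ cannot shorten $r_k$.

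3. The only property of an accepted $z_k$ that we used is $\|r_k-Az_k\|_2<\|r_k\|_2$. The proof therefore applies unchanged to the relaxed switch of [9, section 6], which accepts $z_k$ only if $\|r_k-Az_k\|_2<s\|r_k\|_2$, provided that $0<s\le1$.

4. Nonsingularity enters only in the last sentence of the proof of Theorem 3.1. For singular $A$, the argument shows that a breakdown of the method with LSQR-switch forces $A^Tr_k=0$, so that $x_k$ is already a least squares solution.

*Table 1. Steps in a complete proof of the theorem*

| Step | Usual argument | Proof above |
|---|---|---|
| $c_i\perp c_j$ for $i\neq j$ | Induction over the outer steps, tracking the loop (2.2) in each | Not needed |
| $r_k\perp C_k$ | A further argument from the preceding row | The inclusions $S_{i+1}\subseteq S_i$ |
| Minimum property | Pythagoras' theorem | The same |
| $r_k^TAz_k\ne0$ for accepted $z_k$ | Inner GMRES orthogonality, or the identity in Remark 2 | Not needed |
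| LSQR step | $r_k^TAA^Tr_k=\lVert A^Tr_k\rVert_2^2$ | The same |

## 4. Conclusions

For nonsingular real systems in exact arithmetic, and without restart or truncation, the basic properties of GMRESR with LSQR-switch follow from the fact that the residual and each new vector $c_k^{(0)}$ pass through the same projections. The successive images of $\mathbb{R}^n$ form a decreasing chain, which yields the minimum property. That property confines a possible breakdown to the LSQR branch, where it would force the residual to be zero. The length of the chain bounds the number of steps.
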